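# Equivalence of Prescribed-time and Finite-time Control for Systems in Canonical Form: Overshoot Bounds for Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract—** For a scalar integrator, Ye and Song observed that the prescribed-time law $u=-kx/(t_p-t)$, $k>1$, generates the trajectories of an autonomous finite-time controller once $t_p$ is set to the settling time. This work determines how far the equivalence extends to undisturbed $n$-th order systems in canonical form, assuming that the settling time is continuous in the state. For the hyperbolic-tangent-like law of Ye and Song, it holds if and only if $n=1$. For linear laws with arbitrary continuous time-varying gains, we give a necessary and sufficient condition and show that, for $n\ge2$, the equivalence forces overshoot. In the worst case over trajectories, the first state changes sign at least $\ln(1/s)/(6\pi\sqrt n)-O(1)$ times before the time-to-go falls to $s$. A construction shows that the order $n^{-1/2}$ is optimal. The best coefficient of $\ln(1/s)$ is exactly $1/(2\pi)$ for $n=2$, and also for every $n\ge2$ if the settling time has ellipsoidal level sets.

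**Index Terms—** Prescribed-time control, finite-time control, settling-time function, overshoot, lower bounds.

## I. Introduction

Two feedback mechanisms are commonly used to reach an equilibrium in finite time. Finite-time control uses an autonomous feedback that is not Lipschitz at the origin, and its settling time depends on the initial state [3]. Prescribed-time control uses a gain that diverges at a deadline $t_p$ chosen by the user [2]. Ye and Song [1] designed a law of the second kind for systems in canonical form, in which the feedback signals are reshaped by a hyperbolic-tangent-like function.

In [1, Remark 2] they also showed that the two mechanisms coincide for $\dot x=u$. Along every trajectory, the finite-time controller $-k\,\mathrm{sign}(x)|x|^\alpha$ equals $-x/((1-\alpha)(t_p-t))$, where $t_p$ is the settling time. The time-to-go can therefore be read from the state, and no timer is needed. Related connections appear in [4] and [5, Sec. VI]. It is natural to ask which higher-order laws have this property, and at what cost.

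The closest earlier results are constructions. Korobov's controllability function [6] can be made equal to the time of motion [7], [8], and homogeneous feedback can make a homogeneous norm decrease at a constant rate [9]. In these designs the gains are powers of the time-to-go and the level sets of the settling time are ellipsoids. Known limitations of prescribed-time feedback concern other quantities, such as frozen-time eigenvalues [10], noise sensitivity [11] and the integral of the gain [12]. We know of no necessary condition for the equivalence that leaves both the gains and the level sets free.

This paper supplies such conditions. Section II states the problem, Section III decides when the equivalence holds, Section IV proves the lower bounds, Section V shows that they are sharp, and Section VI concludes. The settling time is assumed continuous throughout. The contributions are as follows.

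- The law of [1] is equivalent to a finite-time controller exactly when $n=1$. A linear law is equivalent to one exactly when a certain family of matrices contracts a common norm.
- For $n\ge2$, every such linear law has a worst-case overshoot rate of at least $1/(6\pi\sqrt n)$ per unit of logarithmic time. The bound improves to $1/(2\pi)$ if $n=2$ or the level sets are ellipsoids.
- The constant $1/(2\pi)$ and the order $n^{-1/2}$ are optimal. In high order, polyhedral level sets therefore allow an overshoot rate that no ellipsoidal design can reach.

*Notations:* $J_n$ is the upper shift matrix and $B=(0,\dots,0,1)^\top$. The Euclidean norm is $|\cdot|$. A general norm on columns, its dual on rows and the induced matrix norm are all written $\|\cdot\|$. The logarithmic norm is $\mu(Q)=\lim_{\epsilon\downarrow0}(\|I+\epsilon Q\|-1)/\epsilon$. A prime denotes the derivative with respect to the time-to-go $s=t_p-t$. Constants $C$ may depend on the law unless they are called absolute.

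## II. Preliminaries

### A. Problem Statement

Without disturbance, and with its known linear term absorbed into $u$, the system of [1] is
$$\dot x=J_nx+Bu. \tag{1}$$
We call $y=x_1$ the output. A feedback $u=U(t_p-t,x)$ gives
$$x'=-J_nx-BU(s,x). \tag{2}$$

**Definition 1.** Let $U$ be continuous on $(0,\infty)\times\mathbf R^n$ and locally Lipschitz in $x$, with $U(s,0)=0$. It is a *prescribed-time law* if the solutions of (2) exist on $(0,\infty)$ and tend to zero as $s\to0$, uniformly for bounded $x(1)$. We write $\Psi_{s,\bar s}$ for the homeomorphism $x(\bar s)\mapsto x(s)$.

**Definition 2.** A *clock* for $U$ is a continuous positive definite function $T$ on an open neighborhood $\mathcal O$ of the origin with the following property. For each nonzero $x_0\in\mathcal O$, the trajectory starting at $x_0$ with deadline $t_p=T(x_0)$ stays in $\mathcal O$ and satisfies $T(x(t))=t_p-t$. A law with a clock is called *equivalent to a finite-time controller*. The clock is *ellipsoidal* if its sublevel sets near the origin are centered ellipsoids.

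This is the equivalence of [1, Remark 2]. Given a clock, the trajectories above solve (1) under the autonomous feedback
$$f(x)=U(T(x),x),\qquad f(0)=0. \tag{3}$$
Conversely, suppose a finite-time controller has a continuous settling time $T$ and generates the trajectories of $U$ with $t_p=T(x_0)$. Then $T$ is a clock. For continuous loops with unique forward solutions, the usual inequality $\dot V\le-cV^\alpha$ guarantees continuity of $T$ [3].

A law is *linear* if $U=K(s)x$. Let $X(s)$ be a fundamental matrix of (2) and $\gamma(s)$ its first row. The rows of $X$ are $(-1)^j\gamma^{(j)}$, $0\le j<n$, and the outputs are $y=\gamma(s)c$, $c\in\mathbf R^n$. Conversely, a $C^n$ row curve $\gamma$ defines a linear prescribed-time law whenever these rows are independent for all $s$ and tend to zero as $s\to0$.

**Definition 3.** For a linear law, let $N(s)$ be the largest number of sign changes of an output on $(s,1)$. The *overshoot rate* is
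$$\rho=\liminf_{s\to0}\frac{N(s)}{\ln(1/s)}.$$

### B. Level Sets of a Clock

**Lemma 1.** Let $T$ be a clock. There are a closed ball $\mathcal B$ about the origin and an arbitrarily small $s_0\in(0,1]$ such that the compact neighborhoods $\Omega_s=\{x\in\mathcal B:T(x)\le s\}$ of the origin satisfy
$$\Omega_s=\Psi_{s,s_0}(\Omega_{s_0}),\qquad \Omega_s\subset\operatorname{int}\Omega_{\bar s},\qquad 0<s<\bar s\le s_0. \tag{4}$$

*Proof:* Take $\mathcal B\subset\mathcal O$ and $s_0<\min_{\partial\mathcal B}T$. Continuity gives the inclusion, and shows that $T=s_0$ on $\partial\Omega_{s_0}$.

Fix $x\ne0$ and consider the path $p(s)=\Psi_{s_0,s}(x)$, $0<s\le s_0$. If $p(s)\in\partial\Omega_{s_0}$, then $x$ lies on the trajectory from $p(s)$ with deadline $s_0$. This trajectory stays in $\mathcal B$ because $T$ decreases along it. Hence $x\in\Omega_{s_0}$ and $T(x)=s$.

So the path can meet $\partial\Omega_{s_0}$ only if $x\in\Omega_{s_0}$, and then only at $s=T(x)$. It ends at $p(s_0)=x$. By uniform convergence, it lies outside $\Omega_{s_0}$ for small $s$. Therefore $p(s)\in\Omega_{s_0}$ exactly when $x\in\Omega_s$. ∎

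### C. Geometric Tools

We use four classical results.

- **F1** (John, see [13]). For every norm on $\mathbf R^n$ there are coordinates in which $|\cdot|\le\|\cdot\|\le\sqrt n\,|\cdot|$.
- **F2** (Crofton, see [14]). Let $\gamma$ be a $C^2$ row curve on a compact interval, with $\gamma,\gamma'$ independent, and let $c$ be uniform on the unit sphere. The zeros of $\gamma c$ are almost surely simple. Their mean number is the length of $\gamma/|\gamma|$ divided by $\pi$.
- **F3** (Blaschke–Santaló, see [13]). The areas of an origin-symmetric planar convex body and its polar have product at most $\pi^2$.
- **F4** (Ball [15]). If the row $\xi$ is uniform on $[-1,1]^d$ and $c\neq0$, the density of $\xi c$ is at most $1/(\sqrt2\,|c|)$.

## III. Prescribed-time Laws Equivalent to Finite-time Controllers

### A. The Reshaped Nonlinear Law

For a reshaping function $h$, the prescribed-time law of [1] is $u=-\phi_n$, where $\phi_0=z_0=0$ and
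$$z_i=x_i+\phi_{i-1},\qquad \phi_i=\dot\phi_{i-1}+z_{i-1}+\frac ks\,h(z_i). \tag{5}$$
For each $s$, the map $x\mapsto z(s,x)$ is a triangular diffeomorphism fixing the origin. With $H(z)=(h(z_1),\dots,h(z_n))^\top$, the closed loop is
$$z'=-(J_n-J_n^\top)z+\frac ksH(z). \tag{6}$$

**Theorem 1.** Let $k>n$. Let $h$ be smooth and of at most linear growth, with $h(\zeta)/\zeta>0$ for $\zeta\ne0$ and $h(\zeta)/\zeta\to1$ as $\zeta\to0$. Then (5) defines a prescribed-time law, and it has a clock if and only if $n=1$.

The hypotheses cover the function $h(\zeta)=(e^{a\zeta}-e^{-b\zeta})/(ae^{a\zeta}+be^{-b\zeta})$ of [1] for all $a,b>0$, and its limit $h(\zeta)=\zeta$.

*Proof:* By skew symmetry, $(\ln|z|)'=(k/s)\,z^\top H(z)/|z|^2$. For $z(s_0)$ in a bounded set and $s\le s_0$, this first gives $|z(s)|=O(s^\epsilon)$ for some $\epsilon>0$. Then $z^\top H(z)/|z|^2=1+O(s^\epsilon)$, and integration gives
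$$C^{-1}s^k|z(s_0)|\le|z(s)|\le Cs^k|z(s_0)|. \tag{7}$$
Repeated differentiation of (6) yields $z^{(j)}=O(s^{k-j})$. Thus $x_i=O(s^{k-i+1})$, and Definition 1 holds.

For $n=1$ we have $x'=kh(x)/s$. The function
$$T(x)=|x|^{1/k}\exp\Big(\frac1k\int_0^x\Big(\frac1{h(\zeta)}-\frac1\zeta\Big)d\zeta\Big)$$
satisfies $(\ln T)'=1/s$ along nonzero solutions, so it is a clock.

Let $n\ge2$ and suppose that a clock exists. Applying (4) and (7) to $\Omega_{s_0}$ and its boundary gives $c_1,c_2>0$ with
$$\{x:|z(s,x)|\le c_1s^k\}\subset\Omega_s\subset\{x:|z(s,x)|\le c_2s^k\}.$$
Choose $x$ with $z(s,x)=(c_1s^k,0,\dots,0)^\top$. Then $x\in\Omega_s\subset\Omega_{2s}$, so $|z(2s,x)|\le c_2(2s)^k$. However, $z_2(s,x)=x_2+kh(x_1)/s$, and therefore
$$z_2(2s,x)=-\frac{k}{2s}h(c_1s^k)\sim-\frac{kc_1}2s^{k-1}.$$
This is a contradiction for small $s$. ∎

### B. Arbitrary Linear Laws

**Theorem 2.** A linear prescribed-time law has a clock if and only if, for some norm and some $s_0>0$,
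$$\|X(\bar s)^{-1}X(s)\|<1,\qquad0<s<\bar s\le s_0. \tag{8}$$
It has an ellipsoidal clock if and only if (8) holds for an inner-product norm.

*Proof:* Given a clock, put $\Omega=X(s_0)^{-1}\Omega_{s_0}$. By (4), the matrix in (8) maps the compact set $\Omega$ into its interior. Hence (8) holds for the norm whose unit ball is the convex hull of $\Omega\cup(-\Omega)$.

Conversely, (8) makes $\|X(s)^{-1}x\|$ strictly decreasing in $s$ for $x\neq0$. It tends to infinity as $s\to0$, since $X(s)\to0$. On $\mathcal O=\{x:\|X(s_0)^{-1}x\|<1\}$, define $T(0)=0$ and otherwise
$$\|X(T(x))^{-1}x\|=1. \tag{9}$$
The sets $\{T<s\}$ and $\{T>s\}$ are open, so $T$ is continuous. Along $x=X(s)c$ with $\|c\|=1$ we have $T=s$, so $T$ is a clock. Both constructions preserve ellipsoids. ∎

**Remark 1.** Stability concerns the transition matrices $X(s)X(\bar s)^{-1}$. Condition (8) has the two factors in the opposite order.

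**Example 1.** For $n=2$, $\sigma>2$ and $\omega>0$, the law
$$u=-\frac{\sigma^2+\omega^2}{s^2}x_1-\frac{2\sigma-1}{s}x_2$$
has $\gamma=s^\sigma(\cos(\omega\ln s),\sin(\omega\ln s))$ and $\rho=\omega/\pi$. If $\omega^2>\sigma/(4\sigma-4)$, then $(XX^\top)'$ is positive definite, which gives (8) for the Euclidean norm. The clock solves $x_1^2+(\sigma x_1+Tx_2)^2/\omega^2=T^{2\sigma}$. This is a design of the type in [7]–[9]. The next section shows that no choice of gains or level sets removes its oscillation.

## IV. Lower Bounds on Overshoot

**Theorem 3.** Let $n\ge2$, and let a linear prescribed-time law have a clock. There is a constant $C$ such that the following hold for $0<s<1$.

1. $N(s)\ge\dfrac{\ln(1/s)}{6\pi\sqrt n}-C$.
2. If the clock is ellipsoidal, then $N(s)\ge\dfrac{\ln(1/s)}{2\pi}-C$.
3. If $n=2$, then every nonzero output changes sign at least $\dfrac{\ln(1/s)}{2\pi}-C$ times on $(s,1)$.

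*Proof:* Take the norm of Theorem 2, with $s_0\le1$. By (8), $\|\ell X(s)\|$ is nondecreasing on $(0,s_0]$ for every constant row $\ell$. In particular, this holds for $r=\|\gamma\|$ and for $\|\gamma'-\alpha\gamma\|$ with any fixed $\alpha\in\mathbf R$. Put $g=r'/r$. Since $r\to0$ as $s\to0$,
$$g\ge0,\qquad\int_0^{s_0}g\,ds=\infty. \tag{10}$$
Relations involving derivatives of Lipschitz functions are understood almost everywhere. The idea is that $g$ can become large only if the direction of $\gamma$ turns.

*1) Proof of the general bound:* Define
$$q(\alpha,s)=\frac{\|\gamma'-\alpha\gamma\|}{r},\qquad m(s)=\min_\alpha q,\qquad w(s)=\min_\alpha(\alpha+\lambda q),$$
with $\lambda=2$. Let $\alpha_0$ and $\alpha_*$ attain the first and second minimum. Minimizers are locally bounded, so $m$ and $w$ are locally Lipschitz. Also $m>0$, because $\gamma$ and $\gamma'$ are independent.

Since $qr$ is nondecreasing in $s$,
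$$w(s-\epsilon)\le\alpha_*+\lambda q(\alpha_*,s)\frac{r(s)}{r(s-\epsilon)}.$$
Letting $\epsilon\downarrow0$ gives
$$w'\ge-\lambda q(\alpha_*,s)\,g. \tag{11}$$
The triangle inequality gives $g\le\alpha+q(\alpha,s)$ for all $\alpha$, so $w\ge g+m$. It also gives $|\alpha_*-\alpha_0|\le q(\alpha_*,s)+m$. Combined with $\alpha_*+2q(\alpha_*,s)\le\alpha_0+2m$, this yields $q(\alpha_*,s)\le3m$. Thus, with $\kappa=6$,
$$w\ge g+m,\qquad w'\ge-\kappa mw. \tag{12}$$

Let $L(s)=\int_s^{s_0}m$. From (12), $g+m\le w(s_0)e^{\kappa L}$. By (10), this forces $L\to\infty$ as $s\to0$. It also gives $(e^{-\kappa L})'=\kappa me^{-\kappa L}\le\kappa w(s_0)$. Integrating from $0$, we obtain
$$L(s)\ge\kappa^{-1}\ln(1/s)-C. \tag{13}$$
Apply F1 to the norm on rows. In the resulting coordinates, the speed of $\gamma/|\gamma|$ is
$$\min_\alpha\frac{|\gamma'-\alpha\gamma|}{|\gamma|}\ge\frac m{\sqrt n}.$$
By F2, the mean number of sign changes on $(s,s_0)$ is at least $L(s)/(\pi\sqrt n)$. Now (13) proves 1).

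*2) Proof for ellipsoidal clocks:* Choose coordinates in which the norm is Euclidean. Then $q^2=(\alpha-g)^2+m^2$, and $m$ is exactly the speed of $\gamma/|\gamma|$. Take $\lambda=\sqrt2$. This gives $\alpha_*=g-m$, $w=g+m$ and $\lambda q(\alpha_*,s)=2m$. Hence (12) and (13) hold with $\kappa=2$, and F2 proves 2).

*3) Proof for $n=2$:* We replace the Euclidean angle by a parameter adapted to the norm, in the manner of convex trigonometry [16]. Scale the unit ball $\Omega$ so that it has the same area $A$ as its polar. By F3, $A\le\pi$.

Consider the pairs $(c,\tau)$ with $c\in\partial\Omega$ and
$$\det(\tilde c,\tau)\le\det(c,\tau)=1\quad\text{for all }\tilde c\in\Omega. \tag{14}$$
Here $\tau$ points along a supporting line at $c$, and lies on the boundary of the polar turned by a right angle. Adding the outer unit normal of that line to $c$ identifies the pairs, in a bi-Lipschitz way, with the points at Euclidean distance one from $\Omega$. The pairs thus form a closed Lipschitz curve, along which $c$ and $\tau$ each go around once counterclockwise.

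By (14), the derivatives along this curve have the form
$$c_\theta=\varphi\tau,\qquad\tau_\theta=-\psi c,\qquad\varphi,\psi\ge0.$$
The area formula gives $\oint\varphi\,d\theta=\oint\psi\,d\theta=2A$. Choose the parameter $\theta$ so that $\varphi+\psi=1$. The period is then $4A$, and $v=c+\tau$ satisfies
$$\det(v,v_\theta)=1,\qquad v(\theta+2A)=-v(\theta). \tag{15}$$

We may choose $X$ so that the matrix with rows $\gamma,\gamma'$ has determinant $W>0$. The line $\ker\gamma(s)$ turns with continuous nonzero speed. By (15), the equation $\gamma(s)v(\theta(s))=0$ therefore defines a locally bi-Lipschitz function $\theta(s)$. From now on, $c,\tau,v,\varphi$ are evaluated at $\theta(s)$.

Put $p=\gamma c$. It never vanishes, and we may assume $p>0$ by shifting $\theta$ by $2A$. Redefine $w=\gamma'c/p$. Differentiating $\gamma v=0$ gives
$$\gamma\tau=-p,\qquad\gamma'v=\theta'p,\qquad\gamma'\tau=(\theta'-w)p.$$
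Since $\det(c,v)=1$, we have $W=\theta'p^2$, so $\theta'>0$.

By (8) and (14), $\det(X(s)^{-1}X(s-\epsilon)c,\tau)\le1$. Hence $\det(X^{-1}X'c,\tau)\ge0$, which reads $(\gamma'c)(\gamma'\tau)\ge(\gamma''c)(\gamma\tau)$. Equivalently, $\gamma''c/p\ge w^2-w\theta'$. Using $p'=(w-\varphi\theta')p$, we find
$$w'=\frac{\gamma''c}{p}-w^2+\varphi\theta'^2\ \ge\ -w\theta'+\varphi\theta'^2. \tag{16}$$

Next we show that $w\ge g$. Choose $c_0\in\Omega$ with $\gamma c_0=r$, so that $r'=\gamma'c_0$. Write $c_0=\alpha c+\beta v$. Then $\alpha=r/p\ge1$, while (14) gives $\alpha+\beta\le1$. So $\beta\le0$, and $r'=wr+\beta\theta'p\le wr$.

Multiplying (16) by $e^\theta$ and integrating gives
$$e^{\theta(s)}w(s)+\int_s^{s_0}\varphi e^\theta\theta'^2\,d\bar s\le C.$$
Both terms are nonnegative. The first, together with (10), shows that $\theta\to-\infty$ as $s\to0$. The second, with $\sqrt\varphi\ge\varphi$ and the Cauchy–Schwarz inequality, gives
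$$2A\,e^{(\theta(s)-4A)/2}\le\int_{-\infty}^{\theta(s)}\!\sqrt{\varphi(\vartheta)}\,e^{\vartheta/2}d\vartheta=\int_0^s\!\sqrt\varphi\,e^{\theta/2}\theta'\,d\bar s\le\sqrt{Cs}.$$
Thus $\theta(s)\le\ln s+C$. By (15), $\ker\gamma$ sweeps through all directions whenever $\theta$ changes by $2A\le2\pi$. Each sweep gives every nonzero output a zero, and this zero is simple because $W\ne0$. This proves 3). ∎

**Remark 2.** The bounds apply equally to the finite-time controller (3). Every nonzero solution of the linear law is a positive multiple of one with $x(s_0)\in\partial\Omega_{s_0}$, and the latter is a trajectory of (3) for $s\le s_0$.

**Remark 3.** Neither mechanism alone forces repeated overshoot. Time-optimal control of (1) with $|u|\le1$ has a continuous settling time, and its output consists of at most $n$ polynomial pieces. A linear law whose outputs are spanned by real powers of $s$ has $N\le n-1$. By Theorem 3, no such law has a clock when $n\ge2$. This includes the minimum-energy law, whose outputs are spanned by $s^n,\dots,s^{2n-1}$.

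**Remark 4.** For $n\ge3$, the output attaining $N(s)$ may depend on $s$. Suppose the gains have the usual growth $K_i=O(s^{i-n-1})$. Then $y$ solves a linear equation with bounded coefficients in the variable $\ln s$, so $N(s)=O(\ln(1/s))$. The proofs of 1) and 2) bound the mean count. The reverse Fatou lemma therefore gives a single output whose count, divided by $\ln(1/s)$, has upper limit at least the stated coefficient.

## V. Linear Laws With Nearly Minimal Overshoot

Call a linear law *regular* if $K$ is smooth with $K_i=O(s^{i-n-1})$, and it has a clock on all of $\mathbf R^n$ for which (3) is continuous everywhere and locally Lipschitz away from the origin. The autonomous loop then has unique forward solutions and is globally finite-time stable, and its input tends to zero.

### A. Constructing Laws From Closed Curves

A *loop* in dimension $n$ is a smooth periodic row curve $\Gamma(\theta)$ whose derivatives $\Gamma^{(0)},\dots,\Gamma^{(n-1)}$ are independent for all $\theta$. Define the matrix $D_\Gamma(\theta)$ by
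$$\Gamma D_\Gamma=0,\qquad\Gamma^{(j)}D_\Gamma=j\,\Gamma^{(j-1)},\quad1\le j<n.$$

**Lemma 2.** Let $\Gamma$ be a loop and $\delta>0$. Suppose that, for some norm,
$$\mu\big(-e^{-\delta D_\Gamma(\theta)}\big)<0\quad\text{for all }\theta. \tag{17}$$
For large $\sigma$, the curve $\gamma(s)=s^\sigma\Gamma(\delta^{-1}\ln s)$ defines a regular law. Its clock is ellipsoidal if the norm is Euclidean.

*Proof:* The matrix $X$ is $\operatorname{diag}(s^{\sigma-i+1})$ times an invertible matrix periodic in $\ln s$. For $\sigma>n$, this gives $X\to0$, $K_i=O(s^{i-n-1})$ and $KX=O(s^{\sigma-n})$.

Fix $s$, put $\theta=\delta^{-1}\ln s$, and let $\equiv$ denote equality up to $O(\zeta^n)$. The matrix $M=X^{-1}X'$ is determined by $\gamma(se^{\delta\zeta})M\equiv\gamma'(se^{\delta\zeta})$, that is, by
$$\Gamma(\theta+\zeta)\,sM\equiv e^{-\delta\zeta}\big(\sigma\Gamma+\delta^{-1}\Gamma^{(1)}\big)(\theta+\zeta).$$
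Taylor's formula gives $\zeta\,\Gamma(\theta+\zeta)\equiv\Gamma(\theta+\zeta)D_\Gamma(\theta)$. Also $\delta^{-1}\Gamma^{(1)}(\theta+\zeta)\equiv\Gamma(\theta+\zeta)F(\theta)$ for a continuous periodic matrix $F$ independent of $\sigma$. Hence
$$sM=e^{-\delta D_\Gamma}(\sigma I+F).$$
By (17), $\mu(-sM)\le-1$ for all $s$ when $\sigma$ is large.

Since $(X^{-1}x)'=-MX^{-1}x$, the function $\ln\|X(s)^{-1}x\|$ decreases at rate at least one in $\ln s$. So (9) defines a global clock that is locally Lipschitz away from the origin. Finally, $f=O(T^{\sigma-n})$ is continuous at the origin. ∎

The next lemma raises the dimension. It uses the familiar device of adding small fast coils to a curve (see, e.g., [17]).

**Lemma 3.** Let $\Gamma$ be a $2\pi$-periodic loop in dimension $m\ge2$. For large integers $\omega$,
$$\tilde\Gamma=\big(\Gamma,\ \omega^{1/2-m}\cos\omega\theta,\ \omega^{1/2-m}\sin\omega\theta\big)$$
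is a loop in dimension $m+2$. As $\omega\to\infty$, $\tilde\Gamma\to(\Gamma,0,0)$ in $C^1$ and $D_{\tilde\Gamma}\to D_\Gamma\oplus0$ uniformly.

*Proof:* For $j<m$, we have $\tilde\Gamma^{(j)}\to(\Gamma^{(j)},0,0)$. The rows $\omega^{-1/2}\tilde\Gamma^{(m)}$ and $\omega^{-3/2}\tilde\Gamma^{(m+1)}$ differ by $o(1)$ from an orthonormal basis of the new plane. These $m+2$ rows therefore form a matrix with bounded inverse. The matrix $D_{\tilde\Gamma}$ acts on the first $m$ rows as $D_\Gamma\oplus0$ does, up to $o(1)$, and sends the last two to $O(\omega^{-1/2})$. ∎

We now pass from an average number of zeros to a bound for every output.

**Lemma 4.** Let $\Gamma_0$ be a $2\pi$-periodic loop. For $c\ne0$, let $Z(c)$ count the zeros of $\Gamma_0c$ per period, with multiplicity. Let $R$ be a random element of a compact set $\mathcal R$ of invertible matrices, any two of which are joined by a smooth path in $\mathcal R$. Suppose that

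- (i) $\mu\big(-R^{-1}e^{-\delta D_{\Gamma_0}(\theta)}R\big)<0$ for all $\theta$ and all $R\in\mathcal R$;
- (ii) $\mathbb E\,Z(Rc)<\nu$ for every $c\ne0$.

Then there is a regular law with $N(s)\le\frac{\nu}{2\pi\delta}\ln(1/s)+C$. Its clock is ellipsoidal if the norm is Euclidean.

*Proof:* Every zero has multiplicity below $n$. By Rolle's theorem, $Z$ is finite and upper semicontinuous. It is scale invariant, and hence bounded.

By (ii) and dominated convergence, each unit vector has a compact neighborhood $V$ with $\mathbb E\max_{c\in V}Z(Rc)<\nu$. Finitely many such neighborhoods cover the sphere. The law of large numbers then gives $R_1,\dots,R_l\in\mathcal R$ with
$$\max_{c\neq0}\sum_{i=1}^lZ(R_ic)<l\nu. \tag{18}$$

Join these matrices cyclically by smooth paths that are constant near their ends. Let $R(\theta)$ rest at each $R_i$ for $Q$ periods of $\Gamma_0$, and traverse each path in $P$ periods. Put $\Gamma(\theta)=\Gamma_0(\theta)R(\theta)$. Uniformly in $Q$, for $j<n$ and large $P$,
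$$\Gamma^{(j)}=\Gamma_0^{(j)}R+O(1/P),\qquad D_\Gamma=R^{-1}D_{\Gamma_0}R+O(1/P).$$
Fix $P$ so large that $\Gamma$ is a loop satisfying (17).

The connecting arcs do not depend on $Q$. By the same argument as for $Z$, they carry a number of zeros that is bounded uniformly in $c$. For large $Q$, (18) thus leaves at most $Ql\nu$ zeros in each period of $\Gamma$, whose length is $2\pi l(P+Q)$. Lemma 2 completes the proof. ∎

### B. Sharpness of the Lower Bounds

**Theorem 4.** There is an absolute constant $C_*$ such that the following hold for every $n\ge2$.

1. For each $\epsilon>0$, some regular law with an ellipsoidal clock has $N(s)\le\big(\frac1{2\pi}+\epsilon\big)\ln(1/s)+C$.
2. Some regular law has $N(s)\le\frac{C_*}{\sqrt n}\ln(1/s)+C$.

*Proof:* *1) Ellipsoidal clocks:* Use the Euclidean norm and let $R$ be uniform on $\mathcal R=SO(n)$. By F2, $\mathbb E\,Z(Rc)$ is the length of $\Gamma_0/|\Gamma_0|$ divided by $\pi$. Fix $0<\delta_1<2$.

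For even $n$, start from $(\cos\theta,\sin\theta)$ and take $\delta=\delta_1$. Here $D$ is nilpotent of rank one and norm one, so $\mu(-e^{-\delta D})=-1+\delta_1/2<0$. The length is $2\pi$.

For odd $n$, start from $(1,\beta\cos\theta,\beta\sin\theta)$ and take $\delta=\delta_1\beta$. In the orthonormal basis $e_0=(1,0,0)$, $e_1=(0,\cos\theta,\sin\theta)$, $e_2=(0,-\sin\theta,\cos\theta)$, we have
$$e_0D=2\beta e_2,\qquad e_1D=-2e_2,\qquad e_2D=\beta^{-1}e_0+e_1.$$
Hence $\mu(-e^{-\delta D})=-1+\delta_1/2+O(\beta)$, which is negative for small $\beta>0$. The length is below $2\pi\beta$.

In both cases, raise the dimension to $n$ by Lemma 3. This preserves (i) and changes the length arbitrarily little. Lemma 4 then gives any coefficient above $1/(\pi\delta_1)$. Taking $\delta_1$ close to $2$ proves 1).

*2) Polyhedral clocks:* By 1), we may assume $d=n-1\ge2$. Use the $\ell_1$ norm on columns, so the matrix norm is the largest absolute column sum.

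We first need a loop of the form $(1,\eta)$. In dimension three, let $\eta$ be a circle. In dimension four, take the coil
$$\eta=e_r+\omega^{-1}n_1,\qquad n_1=e_r\cos\omega\theta+e_z\sin\omega\theta,$$
where $e_r=(\cos\theta,\sin\theta,0)$ and $e_z=(0,0,1)$. Put $n_2=e_z\cos\omega\theta-e_r\sin\omega\theta$. Up to $O(1/\omega)$, the rows $\eta^{(1)}$, $\eta^{(2)}/\omega$ and $\eta^{(3)}/\omega^2$ equal $e_r^{(1)}+n_2$, $-n_1$ and $-n_2$. They are therefore independent for a fixed large integer $\omega$.

Apply Lemma 3 repeatedly to one of these two loops, keeping the total error below one. We obtain a loop $\Gamma_0=(1,\eta)$ in dimension $n$ with
$$\|D_{\Gamma_0}\|\le C_0,\qquad\int_0^{2\pi}\sum_{i=1}^d|\eta_i^{(1)}|\,d\theta\le C_0, \tag{19}$$
where $C_0$ is absolute.

Let $\mathcal R$ consist of the matrices
$$R=\begin{pmatrix}1&\xi\\0&\Pi\end{pmatrix},\qquad\xi\in[-1,1]^d,$$
where $\Pi$ is a signed permutation matrix of determinant one, multiplied by a rotation in one coordinate plane. Quarter turns generate these signed permutations, so $\mathcal R$ has the required connecting paths. Moreover, $\|R\|\le3$ and $\|R^{-1}\|\le3$. With $\delta=1/(18C_0)$,
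$$\|R^{-1}e^{-\delta D_{\Gamma_0}}R-I\|\le e^{1/2}-1<1,$$
which gives (i).

Draw $\xi$ uniformly from the cube. Independently, draw $\Pi$ uniformly from the signed permutations of determinant one. For $c=(c_0;\bar c)\ne0$,
$$\Gamma_0Rc=c_0+\xi\bar c+\eta\Pi\bar c.$$
If $\bar c=0$, there are no zeros. Otherwise, the zeros are almost surely simple by Sard's theorem. The number of crossings of a level, integrated over all levels, equals the total variation. Hence F4 gives
$$\mathbb E\,Z(Rc)\le\frac1{\sqrt2\,|\bar c|}\,\mathbb E\int_0^{2\pi}|\eta^{(1)}\Pi\bar c|\,d\theta\le\frac{C_0}{\sqrt{2d}}.$$
The last step uses (19) and the fact that each entry of $\Pi\bar c$ has mean modulus $\|\bar c\|_1/d\le|\bar c|/\sqrt d$.

Thus (ii) holds with $\nu=C_0/\sqrt d$. Lemma 4 gives the coefficient $9C_0^2/(\pi\sqrt{n-1})$, which proves 2). ∎

**Remark 5.** Let $\rho_n$ be the infimum of the overshoot rate over linear laws of order $n$ with a clock. Let $\rho_n^{\mathrm{ell}}$ be the infimum over those with an ellipsoidal clock. For all $n\ge2$, Theorems 3 and 4 give
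$$\rho_2=\rho_n^{\mathrm{ell}}=\frac1{2\pi},\qquad\frac1{6\pi\sqrt n}\le\rho_n\le\frac{C_*}{\sqrt n}.$$
The constructed gains have the usual orders of growth. Their coefficients have not been optimized and may be very large.

## VI. Conclusions

For continuous settling times, the scalar equivalence between prescribed-time and finite-time control extends to no higher-order member of the reshaped family in [1]. For linear laws it holds exactly under the contraction condition (8), and in order $n\ge2$ it forces an unbounded worst-case number of overshoots. The infimal overshoot rate is $1/(2\pi)$ in order two or with ellipsoidal level sets, and is of order $n^{-1/2}$ in general. The exact value of $\rho_n$ for $n\ge3$, and the case of discontinuous settling times, are not settled here.
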